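\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Task-by-Task Proof of the Regret Bound\\ for Transfer-UCB, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tr-UCB algorithm of Rahul and Katewa plays a sequence of bandit tasks and
reuses a capped number of rewards from the task before. Their main theorem bounds
its regret by analyzing the tasks in pairs. We give a short proof that treats one
task at a time and rests only on Hoeffding's lemma. One term of the theorem needs
correction: the printed inequality is false, even with two arms and deterministic
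rewards. It becomes true when one maximum of two numbers is replaced by their
average. We deduce this statement, with all hypotheses and other constants
unchanged, from a stronger bound for a single task. The printed inequality itself
follows when the tasks are long enough.
\end{abstract}

\section{INTRODUCTION}

When a bandit problem changes little from one task to the next, the rewards of the
last task are useful, though biased, data for the current one. Rahul and Katewa
\cite{RK} use such data in Transfer-UCB (Tr-UCB), a variant of the UCB algorithm
\cite{ACF}. Each arm is scored by the smaller of two upper confidence bounds. One
uses only the current task, and the other also uses a limited number of old rewards.

This paper concerns their main result, the regret bound for Tr-UCB
\cite[Theorem~1]{RK}. Its proof groups the tasks in pairs and credits pulls made in
the first task of a pair against pulls in the second. We observe that this coupling
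is unnecessary. The credit that it can justify is at most half of the pair's total
allowance of pulls, and half of the allowance can be saved in every task
separately. The printed theorem sometimes claims a larger credit, and it can then fail.

\textbf{Related Work.}
The only earlier proof of this bound that we know is the one in \cite{RK}, whose
arXiv version we follow. It builds on \cite{RK0} and on the UCB analysis in
\cite{BC}. Other index policies with historical data are studied in \cite{SJ} for
unbiased data, in \cite{CL} for biased data (also with a minimum of two indices),
and in \cite{PMRM} for adaptively collected data. A short general template for
optimistic policies appears in \cite{Kr}. It takes concentration as a hypothesis and
does not give the constants needed here. Our tools are classical. Comparing indices
with the optimal mean, and counting a suboptimal arm's deviations by sample number
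instead of by time, are ideas we take from \cite{GC} and \cite[Ch.~8]{LS}.
Lemma~\ref{lem:conc} is a standard form of the Hoeffding--Azuma inequality
\cite{Ho,Az}.

\textbf{Main Contributions.}
\begin{enumerate}
\item We bound the pulls of a suboptimal arm in a single task. The corrected regret
bound follows by addition, with no joint count over two tasks. The proof allows for
the random number of transferred samples and for a non-integer cap.
\item We show that a correction is unavoidable, and give conditions under which the
corrected and printed bounds coincide.
\end{enumerate}
The variant Tr-UCB2 of \cite{RK}, for unknown similarity, is not treated here.

\textbf{Notations:} We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. Logarithms
are natural.

\section{Preliminaries and Problem Statement}

There are $J$ tasks and $K\ge2$ arms, and task $j$ lasts $n_j\ge K$ steps. At step
$t$ of task $j$ the agent pulls an arm $I_t^j$. Each pull of arm $k$ in task $j$
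gives a fresh independent reward in $[0,1]$ with mean $\mu_k^j$. Let $N_k^j(t)$
count the pulls of arm $k$ in the first $t$ steps of task $j$, and put
\[
\mu_*^j=\max_k\mu_k^j,\qquad \Delta_k^j=\mu_*^j-\mu_k^j,\qquad
\Delta_k^{\max}=\max_j\Delta_k^j .
\]

\begin{assumption}\label{as}
Each arm $k$ has a known $\epsilon_k\in[0,1)$ such that
$|\mu_k^j-\mu_k^{j+1}|\le\epsilon_k$ for $1\le j<J$.
\end{assumption}

The quantity to be bounded is the pseudo-regret
\begin{equation}\label{eq:regret}
R_J=\sum_{j=1}^J\sum_{k=1}^K\Delta_k^j\,\E[N_k^j(n_j)].
\end{equation}

\section{Algorithm and Regret Analysis}

\subsection{Transfer-UCB (Tr-UCB)}

Fix $\alpha>2$ and $\eta>8$. Define
\[
B_k=\frac{\eta}{4\epsilon_k^2}-1>1,\qquad M_k^1=0,\qquad
M_k^j=\min\{N_k^{j-1}(n_{j-1}),B_k\}\quad(j\ge2).
\]
Let $R_k^j$ be the sum of the first $\lfloor M_k^j\rfloor$ rewards of arm $k$ in
task $j-1$, with $R_k^1=0$. Let $G_k^j(t)$ be the sum of its rewards in the first
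$t$ steps of task $j$. The two indices of the arm are
\begin{align*}
Q_{1k}^j(t)&=\frac{G_k^j(t)}{N_k^j(t)}+\sqrt{\frac{\alpha\log t}{2N_k^j(t)}},\\
Q_{2k}^j(t)&=\frac{G_k^j(t)+R_k^j}{N_k^j(t)+M_k^j}
 +\sqrt{\frac{\eta\log(B_k+t)}{2(N_k^j(t)+M_k^j)}} .
\end{align*}
In every task, Tr-UCB first tries each arm once. For $K\le t<n_j$ it then chooses
\[
I_{t+1}^j\in\arg\max_{k\in[K]}\ \min\{Q_{1k}^j(t),Q_{2k}^j(t)\}.
\]
If $\epsilon_k=0$, then $B_k$ and $Q_{2k}^j$ are infinite.

\subsection{The Regret Bound}

Put
\[
u_{1k}^j=\frac{2\alpha\log n_j}{(\Delta_k^j)^2},\qquad
u_{2k}^j=\frac{2\eta\log(B_k+n_j)}{(\Delta_k^j)^2},\qquad
C=\frac{\alpha}{\alpha-2}+\frac{8}{\eta-8}.
\]
When $\Delta_k^j=0$ we set $u_{1k}^j=u_{2k}^j=0$. For arm $k$ and the tasks
$2l+1$ and $2l+2$, abbreviate $a=u_{2k}^{2l+1}$ and $b=u_{2k}^{2l+2}$. Theorem~1 of
\cite{RK} asserts that\footnote{For odd $J$, the sum in \cite{RK} has one more term,
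which refers to a task $J+1$. With $u_{1k}^{J+1}=u_{2k}^{J+1}=0$ that term is
nonnegative, so omitting it only strengthens the bound. If $B_k=\infty$, we read
$V_k^l$ and $\widetilde V_k^l$ as $+\infty$. No such convention affects
Section~\ref{sec:counter}.}
\begin{equation}\label{eq:paired}
R_J\le\sum_{k=1}^K\Delta_k^{\max}
\Bigg(\sum_{l=0}^{\lfloor J/2\rfloor-1}\min\{U_k^l,V_k^l\}+W_k^J+JC\Bigg),
\end{equation}
where $W_k^J$ equals $\min\{u_{1k}^J,u_{2k}^J\}$ for odd $J$ and $0$ for even $J$, and
\[
U_k^l=u_{1k}^{2l+1}+u_{1k}^{2l+2},\qquad
V_k^l=a+b-\min\big\{\max\{a,b\},\,B_k\big\}.
\]
Section~\ref{sec:counter} shows that this assertion is false in general. We replace
the maximum by the average:
\[
\widetilde V_k^l=a+b-\min\Big\{\frac{a+b}{2},\,B_k\Big\}.
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{as}, whenever $\Delta_k^j>0$, Tr-UCB has
\begin{equation}\label{eq:one}
\E[N_k^j(n_j)]\le\min\Big\{u_{1k}^j,\tfrac12u_{2k}^j\Big\}+C .
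\end{equation}
Consequently, \eqref{eq:paired} holds with $\widetilde V_k^l$ in place of $V_k^l$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
We have $\widetilde V_k^l=V_k^l$ if $a=b$ or $B_k\le(a+b)/2$. In particular,
\eqref{eq:paired} holds with the printed $V_k^l$ if
$\Delta_k^j\le2\epsilon_k\sqrt{\log n_j}$ for all $j,k$, because every nonzero
$u_{2k}^j$ is then at least $2B_k$. For fixed positive $\epsilon_k$, this covers all
sufficiently long tasks.
\end{remark}

\begin{remark}
Theorem~\ref{thm} contains what the pairing in \cite{RK} can justify. Apart from
initial and exceptional pulls, that argument constrains the pull counts $x,y$ in a
pair of tasks by $x\le a$ and $y\le(b-\min\{x,B_k\})^+$. The largest value of $x+y$
under these constraints is
\[
\max\{a,\ b,\ a+b-B_k\}=a+b-\min\{a,b,B_k\}\ \ge\ \widetilde V_k^l .
\]
Thus the pairing yields $\min\{a,b\}$ where $\max\{a,b\}$ is printed.
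\end{remark}

\textbf{Benefit of Transfer.}
Inequality \eqref{eq:one} also holds in the first task, where nothing is
transferred. The subtracted term in $\widetilde V_k^l$ is therefore not by itself
evidence that transfer helps. Remark~\ref{rem:transfer} in the Appendix gives a
refinement in which the transferred samples appear explicitly.

\section{Counterexamples}\label{sec:counter}

For large $B_k$, the printed $V_k^l$ equals $\min\{a,b\}$. A cheap second task would
then cancel regret already incurred in the first. This leads to the following examples.

\begin{proposition}\label{prop}
For all $\alpha>2$ and $\eta>8$, inequality \eqref{eq:paired} with the printed
$V_k^l$ fails on an instance with $K=J=2$ and deterministic rewards that satisfies
Assumption~\ref{as}. One can require either
(a) unchanged means and $\epsilon_1=\epsilon_2$, or (b) $n_1=n_2$.
\end{proposition}
\begin{proof}
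See Appendix B.
\end{proof}

\section{CONCLUSIONS}

After one necessary correction, the regret bound for Tr-UCB is a sum of single-task
bounds. Each follows from one concentration inequality and an elementary bound on
the bias. We have not determined all instances on which the printed formula is
valid. In particular, we leave it undecided when both the $\epsilon_k$ are all equal
and the $n_j$ are all equal.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm}}

The only outside result used is Hoeffding's lemma \cite{Ho}: a random variable
$r\in[0,1]$ satisfies $\E\,e^{\lambda(r-\E r)}\le e^{\lambda^2/8}$ for all real $\lambda$.

\begin{lemma}\label{lem:conc}
Suppose that some rewards are selected during play, each before its value is seen.
Let $S_h$ be the sum of the first $h$ selected rewards, each centered at its own
mean. For fixed $h\ge1$, $x>0$ and either sign,
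\[
\Pr\big\{\text{at least $h$ rewards are selected and }\pm S_h\ge\sqrt{xh/2}\,\big\}\le e^{-x}.
\]
\end{lemma}
\begin{proof}
Stop selecting after $h$ rewards, and let $\lambda=\pm\sqrt{8x/h}$. By Hoeffding's
lemma, applied conditionally at each step, the product of
$e^{\lambda\xi-\lambda^2/8}$ over the selected centered rewards $\xi$ has
expectation at most $1$. On the stated event the product is at least $e^{2x-x}$.
Apply Markov's inequality.
\end{proof}

Fix a task $j$ and drop it from the notation. Throughout, $K\le t<n$. For the arm
under discussion, also drop the arm index and write
\[
N=N(t),\qquad H=N+M,\qquad h=\lfloor H\rfloor,\qquad L_t=\log(B+t).
\]
Since $K\ge2$, we have $1\le N\le t-1$ and $H\le B+t-1$.

We use two selections in Lemma~\ref{lem:conc}. The sums $S$ use the arm's rewards in
task $j$. The sums $S'$ use its rewards in task $j-1$, up to the first
$\lfloor B\rfloor$ of them, followed by its rewards in task $j$. The definitions of
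the indices give
\begin{align}
N\,(Q_1(t)-\mu)&=S_N+\sqrt{\alpha N\log(t)/2},\label{eq:Q1}\\
H\,(Q_2(t)-\mu)&=S'_h+\beta+\sqrt{\eta HL_t/2},\label{eq:Q2}
\end{align}
where the bias is $\beta=\lfloor M\rfloor\mu^{j-1}-M\mu$, or $\beta=0$ if $j=1$.

\begin{lemma}\label{lem:bias}
$-\frac{17}{32}\sqrt{\eta H}\le\beta\le\frac12\sqrt{\eta M}$.
\end{lemma}
\begin{proof}
We may assume $j\ge2$, so that $1\le M\le B$. Put $w=\frac12\sqrt{\eta(M+1)}$. The
definition of $B$ gives $\epsilon\le w/(M+1)$, so
$\beta\le M\epsilon\le\frac12\sqrt{\eta M}$. With $f=M-\lfloor M\rfloor$,
\[
-\beta\le(M-f)\epsilon+f\le(M-1)\epsilon+1\le w-\frac{\eta}{2w}+1\le\frac{17}{16}w,
\]
where the last step uses $\eta>8$ and $4/w+w/16\ge1$. Finally, $M+1\le H$.
\end{proof}

\medskip\noindent\emph{Step 1: Counting pulls.}
Fix an optimal arm $*$ and an arm $k$ with gap $\Delta>0$. Put $v_1=u_{1k}$ and
$v_2=u_{2k}/2$. For $i=1,2$, let
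\begin{align*}
X_i&=\#\{t:\ Q_{i*}(t)<\mu_*\},\\
Y_i&=\#\{t:\ I_{t+1}=k,\ N_k(t)>v_i,\ Q_{ik}(t)\ge\mu_*\}.
\end{align*}
Suppose that $I_{t+1}=k$ and that $t$ lies in none of these four sets. Both indices
of arm $*$ are at least $\mu_*$, hence so are both indices of arm $k$. It follows that
$1\le N_k(t)\le\min\{v_1,v_2\}$. Different pulls have different values of $N_k(t)$.
Including the initial pull, we obtain
\begin{equation}\label{eq:count}
N_k(n)\le1+\min\{v_1,v_2\}+X_1+Y_1+X_2+Y_2 .
\end{equation}
If $B_*=\infty$ then $X_2=0$, and if $B_k=\infty$ then $Y_2=0$. So $B$ may be assumed
finite in Steps 3 and 4.

\medskip\noindent\emph{Step 2: The first index.}
If $t$ is counted by $X_1$, then \eqref{eq:Q1} gives
$-S_N\ge\sqrt{\alpha N\log(t)/2}$ for arm $*$. If $t$ is counted by $Y_1$, then
$N\Delta>2\sqrt{\alpha N\log(t)/2}$, so \eqref{eq:Q1} gives
$S_N\ge\sqrt{\alpha N\log(t)/2}$ for arm $k$. Lemma~\ref{lem:conc} and a union
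bound over $N\le t$ yield
\[
\E X_1,\ \E Y_1\ \le\ \sum_{t\ge2}t^{1-\alpha}\le\frac1{\alpha-2}.
\]

\medskip\noindent\emph{Step 3: The second index of arm $*$.}
If $t$ is counted by $X_2$, the square root in the definition of $Q_2(t)$ is less
than $1$. Hence $4L_t<H\le B+t-1$. By concavity, $4\log z\ge z-1$ on $[1,10]$, so
$L_t>\log10>8\,(17/32)^2$. Lemma~\ref{lem:bias} now gives
$-\beta\le\sqrt{\eta HL_t/8}$, which is half of the last term of \eqref{eq:Q2}.
Therefore $-S'_h\ge\sqrt{\eta hL_t/8}$. Lemma~\ref{lem:conc} with $x=\eta L_t/4$ and
a union bound over $h\le B+t$ yield
\[
\E X_2\le\sum_{t\ge2}(B+t)^{1-\eta/4}\le\frac4{\eta-8}.
\]

\medskip\noindent\emph{Step 4: The second index of arm $k$.}
Put $L=\log(B+n)$. If $t$ is counted by $Y_2$, then $8L<\eta L/\Delta^2<N<B+n$. By
concavity, $8\log z>z$ on $[2,e^3]$, so $L>3$. With $\rho=M/H$, we have
\[
\frac{H\Delta}{\sqrt{\eta HL}}>\sqrt{\frac HN}=\frac1{\sqrt{1-\rho}}\ge1+\frac\rho2,
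\qquad
\frac{\beta}{\sqrt{\eta HL}}\le\frac12\sqrt{\frac\rho L}\le\frac\rho2+\frac1{8L}.
\]
The left side of \eqref{eq:Q2} is at least $H\Delta$. On subtracting, the two terms
$\rho/2$ cancel, so the number of transferred samples drops out:
\begin{equation}\label{eq:key}
\frac{S'_h}{\sqrt{\eta HL}}\ \ge\ 1-\frac1{24}-\frac1{\sqrt2}\ >\ \frac14 .
\end{equation}
(The last inequality is $17^2>2\cdot12^2$.) Thus $S'_h\ge\sqrt{\eta hL/16}$.
Different pulls have different values of $h$, all at most $e^L$.
Lemma~\ref{lem:conc} with $x=\eta L/8$, followed by $e^{-y}\le1/y$, yields
\[
\E Y_2\le e^{L-\eta L/8}\le\frac{8}{(\eta-8)L}\le\frac4{\eta-8}.
\]

\medskip\noindent\emph{Step 5: Summation.}
Since $1+\frac2{\alpha-2}+\frac8{\eta-8}=C$, taking expectations in
\eqref{eq:count} proves \eqref{eq:one}. Insert \eqref{eq:one} in \eqref{eq:regret}
and use $\Delta_k^j\le\Delta_k^{\max}$. The minima for tasks $2l+1$ and $2l+2$ add up
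to at most $\min\{U_k^l,(a+b)/2\}\le\min\{U_k^l,\widetilde V_k^l\}$. The minimum for
an unpaired last task is at most $W_k^J$. This proves Theorem~\ref{thm}. \qed

\begin{remark}\label{rem:transfer}
The same proof gives
\[
\E[N_k^j(n_j)]\le\E\min\big\{u_{1k}^j,\ \tfrac12u_{2k}^j,\ (u_{2k}^j-M_k^j)^+\big\}+C
\qquad(\Delta_k^j>0),
\]
with a saving of the kind found in \cite{SJ,CL,PMRM}. Take
$v_2=\min\{u_{2k}/2,(u_{2k}-M)^+\}$ in Step~1. The only new case in Step~4 is
$H>u_{2k}$. Then $8L<H<B+n$, so again $L>3$, and the left side of \eqref{eq:key} is
at least $\sqrt2-1/\sqrt{12}-1/\sqrt2>1/4$.
\end{remark}

\subsection{Proof of Proposition \ref{prop}}

Let arm 2 always pay $0$, and let arm 1 pay $d_j$ in task $j$, where
$0<d_1\le d_2\le1$ are fixed. Put $n_1=n$. Only arm 2 contributes to
\eqref{eq:paired}. If $B_2\ge\max\{u_{22}^1,u_{22}^2\}$, then $V_2^0\le u_{22}^2$,
and \eqref{eq:paired} would imply
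\begin{equation}\label{eq:upper}
R_J\le\frac{2\eta\log(B_2+n_2)}{d_2}+2C .
\end{equation}

We claim that for all large $n$, whatever $\epsilon_1$ and $\epsilon_2$ are,
\begin{equation}\label{eq:lower}
R_J\ge\frac{\log(n/2)}{4d_1}.
\end{equation}
Let $x=N_2^1(n)$, so that the first task costs $d_1x$. It suffices to show that
$x\ge\log(n/2)/(4d_1^2)$. This is clear for large $n$ if $x\ge n/2-1$. Otherwise, let
$t+1$ be the last step of task 1 at which arm 1 is pulled. Then
$t\ge N_1^1(t)>n/2$, so
\[
Q_{11}^1(t)\le d_1+\sqrt{\alpha\log(n)/n}\le2d_1
\]
for large $n$. Since $M_2^1=0$ and $\alpha,\eta>2$, both indices of arm 2 are at
least $\sqrt{\log(n/2)/x}$. Arm 1 was chosen, so $\sqrt{\log(n/2)/x}\le2d_1$. This
proves \eqref{eq:lower}.

Any sufficiently large value of $B_k$ is obtained by taking
$\epsilon_k=\frac12\sqrt{\eta/(B_k+1)}\in(0,1)$. For large $n$, both choices below
satisfy Assumption~\ref{as} and $B_2\ge\max\{u_{22}^1,u_{22}^2\}$.

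(a) Take $d_1=d_2=1$, $n_2=3$ and $B_1=B_2=\lceil(\log n)^2\rceil$. The right side of
\eqref{eq:upper} is $O(\log\log n)$, while that of \eqref{eq:lower} is
$\frac14\log(n/2)$.

(b) Take $d_1=1/(20\eta)$, $d_2=\frac12$, $n_2=n$, $\epsilon_1=\frac12$ and $B_2=n$.
The right side of \eqref{eq:upper} is $4\eta\log(2n)+2C$, while that of
\eqref{eq:lower} is $5\eta\log(n/2)$.

In both cases \eqref{eq:upper} contradicts \eqref{eq:lower} for large $n$. \qed

\end{document}
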